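# How Far Can the Concave Umbrella Guarantee Be Improved? Lower and Upper Bounds for Adaptive Capacity Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huh and Rusmevichientong proposed the ARM algorithm for learning protection levels from censored sales, when a capacity $C$ is sold to $N$ independent demand classes that arrive in order of increasing fares. If the demand densities are bounded by $M$, its average regret over $T$ seasons is $O(1/\sqrt T)$, with a constant of order $(2+MC)^{N-2}$. We study how far this guarantee can be improved.

The density bound cannot be removed. For $N\ge5$ and every large $T$, we construct an instance with integer demands, and starting points, for which the algorithm loses a constant fraction of the optimal revenue over $T$ seasons. The exponential dependence on $N$ can be removed. The constant is $O(N^2(1+MC))$, and it is $O(N(1+MC))$ up to a factor $\log^2T$. For $N\ge5$ and the original step sizes, linear dependence on each of $N$ and $MC$ is necessary up to a logarithm. With the best scaling of the step sizes, the exponent of $MC$ is exactly $1/2$ for each fixed $N\ge5$.

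## 1 Introduction

In the capacity allocation problem, a manager sells $C$ units to $N$ demand classes that arrive one after another, with the lowest fare first. When demands are independent, it is optimal to reserve capacity for later classes through nested protection levels (Brumelle and McGill (1993)). When the distributions are unknown, these levels must be learned from sales. Van Ryzin and McGill (2000) gave a stochastic approximation method for this task.

Huh and Rusmevichientong (2006), henceforth HR, replaced the non-concave revenue function with a separable *concave umbrella*. Their Adaptive Revenue Management (ARM) algorithm performs stochastic gradient ascent on it. The umbrella depends on the unknown optimal levels, so the gradient estimate for each level is biased by errors in the levels below it. HR control this bias through a bound $M$ on the demand densities, and each class costs a factor $2+MC$ in their analysis.

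The algorithm itself never uses $M$, and with two classes its analysis needs no density. It is therefore natural to suspect that both the density bound and the exponential constant are artifacts of the proof. We show that only the exponential constant is.

Our first contribution is a five-class example in which one protection level stays far above its optimal value for a number of seasons exponential in the ratio of the fares. The trap is created by small oscillations of the other three levels around their optimal values. It applies to every step size family considered by HR, including those large enough to carry a level across the whole capacity many times.

Our second contribution is a new analysis of the unmodified algorithm, which shows that the example gives the correct dependence on $M$ up to a logarithm. Table 1 summarizes the results.

**Table 1.** Worst-case average regret of the ARM algorithm with step sizes $\lambda C/(f_1\sqrt t)$, in units of $f_1C/\sqrt T$. Here $f_1$ is the highest fare and $\mu=\max\{2,MC\}$. The lower bounds require $N\ge5$, and those in the first two rows take the worst $T$.

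| Setting | HR | New upper bound | New lower bound |
|---|---|---|---|
| $\lambda=1$ | $O((2+\mu)^{N-2})$ | $O(N\mu\min\{N,\log^2(2T)\})$ | $\Omega(N+\mu/\log\mu)$ |
| Best $\lambda$ | $O((2+\mu)^{N-2})$ | $O(N^2\sqrt\mu)$ | $\Omega(\sqrt{\mu/\log\mu})$ |
| No density, fixed $\lambda$ | none | $\sqrt T$ (trivial) | $\Omega(\sqrt T/\log T)$ |

Huh and Rusmevichientong (2014) extend the biased gradient analysis to sequentially convex problems. Kunnumkal and Topaloglu (2009) prove convergence of a different stochastic approximation method for discrete demands. Chen, Hu and Zhao (2024) obtain bounds polynomial in the number of periods for policy gradient methods in inventory models, under additional regularity conditions.

For integer demands, Agarwal et al. (2024) give an optimistic algorithm with average regret $O(f_1NC^{5/2}\sqrt{\log(CT)/T})$. Their algorithm learns our integer instances, so our lower bounds describe the ARM algorithm and not the difficulty of the problem. To our knowledge, neither a lower bound that grows with $M$ nor an upper bound polynomial in $N$ was previously known for this algorithm.

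Section 2 states the results, and Section 3 collects properties of the umbrella. Section 4 proves the lower bounds. Section 5 and Appendix A prove the upper bounds. We conclude in Section 6.

## 2 Problem Formulation and the Main Results

The classes arrive in the order $N,\dots,1$ and pay fares $0<f_N<\dots<f_1$. We set $f_0=f_{N+1}=0$. The demands $D_j\ge0$ are independent across classes and seasons, and their distributions do not change over time.

A vector $y$ of protection levels is *monotonic* if $0=y_0\le y_1\le\dots\le y_N=C$. If $x$ units remain when class $j$ arrives, then $\min\{D_j,(x-y_{j-1})^+\}$ units are sold. Let $R(y)$ be the expected revenue and $R^*$ its maximum. Define
$$K_j(x|y)=\max\{1\le i\le j:\ D_j+\dots+D_i\ge x-y_{i-1}\},$$
with $K_j=0$ if the set is empty. This is the first class to sell out when class $j$ finds $x$ units.

**ARM Algorithm.** Start from any $y^1\in[0,C]^{N-1}$. In season $t$, implement the levels $\bar y^t_j=\max_{i\le j}y^t_i$, and then set
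$$H^t_j=f_{K_j(y^t_j|\bar y^t)}-f_{j+1},\qquad y_j^{t+1}=P_{[0,C]}(y^t_j+\epsilon_tH_j^t).$$
Here $K_j$ uses the demands of season $t$, and $P_{[0,C]}$ is the projection onto $[0,C]$. HR show that $H_j^t$ can be computed from sales.

Let $\ell_t=R^*-R(\bar y^t)$. The average regret is $\Delta_T=\frac1T\sum_{t\le T}E[\ell_t]$. Throughout, $c$ and $c'$ are positive absolute constants, and the constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let $N\ge5$ and $\epsilon_t=\lambda C/(f_1t^\alpha)$, where $\lambda>0$ and $0<\alpha\le1$. For every $T\ge T_0(\lambda,\alpha)$, there are an instance and a nonempty open set of starting vectors for which*
$$\Delta_T\ge cR^*\qquad\text{and}\qquad R^*\ge\frac{cf_1C}{\log T}.$$
*The capacity and the demands are integers, and both $C$ and $f_1/f_N$ are $O(\log T)$.*

The remaining results use the step sizes $\epsilon_t=\lambda C/(f_1\sqrt t)$ and the assumption made by HR.

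**Assumption 1.** Each $D_j$ has a continuous density bounded by $M$.

For $\mu\ge2$, let $\Gamma(N,\mu,\lambda)$ be the supremum of $\sqrt T\Delta_T/(f_1C)$ over all $T$, all starting vectors, and all $N$-class instances satisfying Assumption 1 with $MC\le\mu$. This ratio does not depend on the units of money or capacity. Theorem 1 of HR, applied with $f_1=1$, states that $\Gamma(N,\mu,1)\le2(2+\mu)^{N-1}/(1+\mu)$.

**Theorem 2.** *For $N\ge5$, $\mu\ge2$ and $\lambda>0$,*
$$\Gamma(N,\mu,\lambda)\ge c\left(\frac N\lambda+\lambda+\frac{\lambda\mu}{\lambda^2+\log(2+\lambda\mu)}\right).$$

**Theorem 3.** *Suppose Assumption 1 holds and $\mu\ge\max\{2,MC\}$. For all $N\ge2$, $\lambda>0$, $T\ge1$ and all starting vectors,*
$$\Delta_T\le c'N\min\{N,\log^2(2T)\}\left(\frac1\lambda+\lambda\mu\right)\frac{f_1C}{\sqrt T}.$$

**Corollary 4.** *For $N\ge5$ and $\mu\ge2$,*
$$c\Big(N+\frac{\mu}{\log\mu}\Big)\le\Gamma(N,\mu,1)\le c'N^2\mu,\qquad c\sqrt{\frac\mu{\log\mu}}\le\inf_{\lambda>0}\Gamma(N,\mu,\lambda)\le c'N^2\sqrt\mu .$$

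*Proof.* Taking $\lambda=1$ and $\lambda=\mu^{-1/2}$ gives everything except the lower bound on the infimum. For that bound we use Theorem 2. If $\lambda^2\ge\mu$, the second term suffices. If $\log\mu\le\lambda^2<\mu$, the third term is at least $c\mu/\lambda\ge c\sqrt\mu$. If $\lambda^2<\log\mu$, the product of the first and third terms is at least $c\mu/\log\mu$. ∎

## 3 The Umbrella and Its Bias: Preliminaries

Let $V_j(x|y)=E[f_{K_j(x|y)}]-f_{j+1}$, so that the conditional mean of $H_j^t$ is $V_j(y_j^t|\bar y^t)$. Write $W=x-D_{j+1}$. Conditioning on $W$ gives the recursion in Lemma 9 of HR:
$$V_1(x|y)=f_1P\{D_1\ge x\}-f_2,\qquad V_{j+1}(x|y)=f_{j+1}-f_{j+2}+E[\mathbf 1(W>y_j)V_j(W|y)].\tag{1}$$
With $a^-=\max\{-a,0\}$, the derivatives of the umbrella are
$$v_1=V_1,\qquad v_{j+1}(x)=f_{j+1}-f_{j+2}-E[v_j^-(W)].\tag{2}$$

By induction, $v_j$ is nonincreasing, takes values in $[-f_{j+1},f_j-f_{j+1}]$, and is positive for $x\le0$. It is continuous under Assumption 1. Since $W\le x$,
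$$v_{j+1}\ge f_{j+1}-f_{j+2}-v_j^-,\qquad\text{and hence}\qquad v_{j+1}^-\le v_j^-.\tag{3}$$

We use one classical result: the levels $y_j^*=\max\{x\in[0,C]:v_j(x)\ge0\}$ are optimal for every initial capacity up to $C$ (Brumelle and McGill (1993); Talluri and van Ryzin (2004), Section 2.2). They are monotonic by (3).

Fix a monotonic $y$, and define the *bias* $b_j(x)=V_j(x|y)-v_j(x)$ for $x\in[0,C]$. Its sign was found by HR in their Lemma 18. The next lemma bounds it using thresholds.

**Lemma 5.** *We have $b_1=0$ and $b_j\ge0$, and all $b_j$ vanish if $y=y^*$. If $\sup b_j\le\theta$ and $\theta'\ge0$, then*
$$b_{j+1}(x)\le\theta+\theta'+E[\mathbf 1(W\le y_j)(v_j^-(W)-\theta)^+]+E[\mathbf 1(W>y_j)(v_j(W)-\theta')^+].$$

*Proof.* Subtracting (2) from (1) gives
$$b_{j+1}(x)=E\big[\mathbf 1(W>y_j)b_j(W)+\mathbf 1(W\le y_j)v_j^-(W)+\mathbf 1(W>y_j)v_j^+(W)\big].$$
The first assertions follow by induction. For the inequality, the first two terms occur on disjoint events, so $\theta$ is counted only once. ∎

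**Lemma 6.** *For every monotonic $y$,*
$$R^*-R(y)\le\sum_{i=1}^{N-1}\left(\int_{y_{i-1}}^{y_i}v_i^-(x)\,dx+\int_{y_i}^Cv_i^+(x)\,dx\right).$$

*Proof.* Raise the initial capacity $x$ from $0$ to $C$ while holding $y$ fixed. For $y_{i-1}<x<y_i$, classes $N,\dots,i+1$ buy nothing, and the marginal unit earns $f_{K_i(x|y)}$. With $m_i=f_{i+1}+v_i$, this gives
$$R(y)=\sum_{i=1}^N\int_{y_{i-1}}^{y_i}(m_i+b_i)\,dx.\tag{4}$$
We compare (4) at $y$ and at $y^*$. By Lemma 5, a point $x\in(y_{i-1},y_i)\cap(y^*_{h-1},y^*_h)$ contributes at most $m_h(x)-m_i(x)$ to the difference.

If $h>i$, then $m_h\le f_h\le f_{i+1}$, so the contribution is at most $v_i^-(x)$. If $h<i$, we use $m_l-m_{l+1}\le v_l^+$, which follows from (3). The contribution is then at most $\sum_{l=h}^{i-1}v_l^+(x)$, and $x>y_l$ for each such $l$. ∎

## 4 A Trap for the ARM Algorithm

### 4.1 Description of the Instance

Let $p>0$ be a sufficiently small absolute constant, and put $\zeta=p^2$ and $\eta=p/2000$. In Sections 4.2 and 4.3, the constants in $O(\cdot)$ do not depend on $p$.

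The instance has parameters $L\ge\zeta^{-2}$, $d\in[1/L,1]$ and $\delta\ge0$. The capacity is $6$. Each demand is $D_j=D_j^0+\xi_j$, where $D_j^0$ is given in Table 2 and the $\xi_j$ are independent perturbations in $[0,\delta]$. If $N>5$, the remaining classes have $D_j^0=6$ and decreasing fares in $(1/2,f_5)$.

**Table 2.** Fares and demands.

| Class | Fare | $D_j^0$ |
|---|---|---|
| 1 | $L$ | $d$ |
| 2 | $1$ | $1,2$ with probabilities $0.5,\ 0.5$ |
| 3 | $0.9$ | $0,1$ with probabilities $0.2,\ 0.8$ |
| 4 | $0.804$ | $0,2,3$ with probabilities $p,\ p,\ 1-2p$ |
| 5 | $0.804(1-p)+\eta$ | $6$ |

The first four levels evolve without reference to the others. We describe them by the offsets
$$(u_1,u_2,u_3,u_4)=(y_1-d,\ y_2-d-1,\ y_3-d-2,\ y_4-d-4).$$

**Lemma 7.** *Let $\epsilon_t$ be nonincreasing with $t\epsilon_t$ nondecreasing, and let $t_0=\lceil L/\zeta\rceil$. Suppose that*
$$\sum_{t\le t_0}\epsilon_t\le\zeta,\qquad T\le e^{\zeta^2L},\qquad\delta\le\zeta\min\{1,L\epsilon_T\}.$$
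*If $u_j^1\in[0.2,0.4]$ for $j\le4$, then with probability at least $1/2$ we have $u_4^t>0$ for all $t\le T$. Moreover, $\Delta_T\ge\eta/4$.*

Before giving the proof, we explain the mechanism. When $\delta=0$, the optimal offsets of the first three levels are zero, while that of level 4 is at most $-1$.

Level 1 follows a sawtooth, with many small steps down and one large step up. This makes level 2 oscillate. Each descent of level 2 carries level 3 down, but each ascent leaves it behind. Level 3 is thereby held below a position where its own mean adjustment, averaged over a cycle, is positive. By (1), level 4 inherits that adjustment at positions above level 3. So level 4 meets an upward force on its way down, and it cannot pass.

### 4.2 Drifts and Fluctuations

All seasons considered below are at most $T$. Let $\sigma_t=\sum_{s<t}\epsilon_s$, which we call the *clock*, and let $A_t=L\epsilon_t$. The hypotheses give $\delta\le\zeta A_t$, and $A_t\le\zeta^2$ for $t\ge t_0$. Since $\epsilon_s-\epsilon_{s+1}\le\epsilon_s/s$, we also have
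$$A_s-A_t\le\sigma_t-\sigma_s\qquad(t_0\le s\le t).\tag{5}$$

**Level 1.** We have $H_1=-1$ unless $u_1\le\xi_1$. In that case $H_1=L-1$, and we call the season a *reset*. The first reset occurs after season $t_0$, at a clock time of at most $0.4+O(\zeta)$. A reset requires $u_1\le\delta$ and is certain once $u_1\le0$. Thus $u_1\in[-\zeta^2/L,\,0.4]$ at all times, and level 1 is never projected.

A *cycle* starts in the season after a reset and runs through the next reset. Its *end values* are the values at the start of the next cycle. For a cycle starting in season $s$, put
$$A=A_s,\qquad\tau=(\sigma_t-\sigma_s)/A,\qquad w_j=u_j/A.$$
Over the next $2L$ seasons, the step size falls by a fraction of at most $2\zeta$. Hence the cycle ends at $\tau=1+O(\zeta)$, the next value of $A$ lies in $[(1-2\zeta)A,A]$, and during the cycle
$$w_1=1-\tau+O(\zeta).\tag{6}$$

**Levels 2 to 4.** Call a season *regular* if $4\delta<u_j\le1/2$ for $j=2,3,4$. In a regular season, $y_1<y_2<y_3<y_4$, so these levels are implemented unchanged.

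Moreover, $K_j\ne1$ for $j=2,3,4$. Indeed, $K_j=1$ requires $y_j-(D_j+\dots+D_2)-d$ to lie in $(u_1,\delta]$, whereas this quantity lies in $\mathbb Z+(\delta,1/2]$. Therefore $H_j\in[-f_{j+1},1-f_{j+1}]$, and no projection occurs.

By (1), the *drift* of level $j$, meaning the conditional mean of $H_j$, equals $F_j(u_j)$ in a regular season, where
$$\begin{aligned}
F_2(u)&=0.1-0.5\,P\{u-\xi_2>u_1\},\\
F_3(u)&=-0.004+E\big[(0.2+0.8\cdot\mathbf 1(u-\xi_3>u_2))\,F_2(u-\xi_3)\big],\\
F_4(u)&=-\eta+p\,E\big[\mathbf 1(u-\xi_4>u_3)\,F_3(u-\xi_4)\big].
\end{aligned}\tag{7}$$
We verify the three lines in turn.

- If $D_2^0=2$, class 2 sells out. If $D_2^0=1$, it sells out unless $u-\xi_2>u_1$, and in that case no class sells out.
- If $D_3^0=1$, the term inside the expectation in (1) is $\mathbf 1(u-\xi_3>u_2)F_2(u-\xi_3)$. If $D_3^0=0$, it is $V_2(d+2+u-\xi_3|y)=F_2(u-\xi_3)-0.5$. The constant is $f_3-f_4-0.2\cdot0.5=-0.004$.
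- If $D_4^0=3$, class 4 sells out. If $D_4^0=0$, no class sells out. The case $D_4^0=2$ gives the displayed expectation. The constant is $f_4-f_5-pf_4=-\eta$.

In particular, $F_2\in[-0.4,0.1]$, $F_3\in[-0.404,0.096]$ and $|F_4|\le p$. Since $F_2$ is nonincreasing,
$$u_3>u_2+\delta\quad\Longrightarrow\quad F_3(u_3)\le F_2(u_2)-0.004.\tag{8}$$

**Fluctuations.** Let $\nu$ be the first season that is not regular. Each offset moves by at most $\zeta$ up to season $t_0$, so $\nu>t_0$. Write $F_j^s$ for the drift in season $s$. Consider the event that, for $j=2,3,4$ and all $t_0\le t<t'\le\min\{\nu,T\}$,
$$\Big|u_j^{t'}-u_j^t-\sum_{s=t}^{t'-1}\epsilon_sF_j^s\Big|\le\zeta(A_t+\sigma_{t'}-\sigma_t).\tag{9}$$

Apply the Azuma–Hoeffding inequality to the martingale stopped at $\nu$. The squared ranges of its increments sum to at most $\epsilon_t(\sigma_{t'}-\sigma_t)$. The square of the right side of (9) is at least $4\zeta^2L\epsilon_t(\sigma_{t'}-\sigma_t)$. A union bound shows that (9) fails with probability at most $6T^2e^{-8\zeta^2L}<1/2$.

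### 4.3 Proof of Lemma 7

Assume (9). We show that every season up to $\min\{\nu,T\}$ is regular, which implies $\nu>T$. Each estimate for a season uses (7) only in earlier seasons.

Within a cycle, (9) says that an increment of $w_j$, for $j=2,3,4$, equals the integral of its drift with respect to $\tau$, up to $O(\zeta)$. Also, $\delta/A\le\zeta$, and one season changes $\tau$ and these $w_j$ by at most $\zeta$.

**Step 1: coarse bounds.** If $u_j>0.41$, then $u_j>u_1+3\delta$, and (7) gives $F_j\le-\eta<-\zeta$. Applying (9) after the last season with $u_j\le0.41$ yields $u_j\le0.41+O(\zeta)<1/2$.

Until the first cycle starts, $u_2,u_3\ge0.2-0.404\cdot0.4-O(\zeta)\ge0.03$. As long as $\sigma_t\le101$, we have $u_4^t\ge0.2-O(p)\ge0.1$.

**Step 2: level 2 approaches a periodic orbit.** Suppose a cycle starts with $w_2=x\ge0.1$, and let $\tau_x=(1-x)^+/1.1$. Since $w_2\le x+0.1\tau+O(\zeta)$, equation (6) shows that $w_2\le w_1$ until $\tau_x-O(\zeta)$. The drift up to that time is $0.1$.

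After $\tau_x$, the bound $F_2\ge-0.4$ gives $w_2-w_1\ge0.6(\tau-\tau_x)-O(\zeta)$. So the drift is $-0.4$ from $\tau_x+O(\zeta)$ onward, and
$$w_2=x+0.1\tau-0.5(\tau-\tau_x)^++O(\zeta).\tag{10}$$
Up to $O(\zeta)$, the end value is $x-0.4$ if $x>1$, and $0.12+\frac6{11}(x-0.12)$ if $x\le1$. In particular, $w_2\ge0.1-O(\zeta)$ throughout, and the end value is at least $0.1$. The condition $x\ge0.1$ holds in the first cycle by Step 1. Because $A$ never increases, it holds in every cycle.

Call a cycle *late* if it starts at a clock time of at least $100$. While $x>1$, the offset $u_2$ falls by $0.4-O(\zeta)$ per unit of clock time, so this phase lasts less than $2$ units. Afterwards, $x$ stays below $1$, and successive starting values satisfy
$$|x'-0.12|\le\tfrac6{11}|x-0.12|+O(\zeta).$$
After $O(\log(1/\zeta))$ further cycles, each of clock length at most $2\zeta^2$, we have $x=0.12+O(\zeta)$. Thus, in every late cycle,
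$$w_2=0.12+0.1\tau-0.5(\tau-0.8)^++O(\zeta).\tag{11}$$

**Step 3: level 3 stays positive.** Suppose a cycle starts with $w_3\ge0.05$, as the first one does. Whenever $w_3\le0.09$, we have $w_3<w_2$. By (6) and (7), the drift is then $0.016$ for $\tau\le0.9$, and at least $-0.084$ afterwards.

Up to $O(\zeta)$, the integral of this lower bound is nonnegative over every initial part of the cycle, equals $0.006$ over the whole cycle, and is at least $-0.0084$ over any subinterval. Hence, once $w_3$ exceeds $0.09$, it stays above $0.08$ for the rest of the cycle. Until then it stays above $0.05-O(\zeta)$, and if it never exceeds $0.09$, it ends above $0.05$. By induction, $w_3\ge0.04$ in all cycles.

Steps 1 to 3 establish the regularity conditions for levels 2 and 3.

**Step 4: level 3 is held down.** We first show that
$$u_3^t-u_2^t\le O(\zeta)A_t\qquad\text{whenever }\sigma_t\ge100.\tag{12}$$
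The difference is at most $0.21$ in season $t_0$. If it exceeded $\delta$ in every season from $t_0$ to $t$, then (8) and (9) would make it fall by more than $0.3$, a contradiction.

So either it is at most $\delta$ in season $t$, or there is a season $s\in(t_0,t]$ that begins its current stay above $\delta$. In the second case, (8) and (9) give
$$u_3^t-u_2^t\le O(\zeta)A_s-0.003(\sigma_t-\sigma_s),$$
and (12) follows from (5).

Now consider a late cycle. By (11) and (12), it starts with $w_3\le0.12+O(\zeta)$, so $w_3\le0.12+0.096\tau+O(\zeta)$. Comparing this with (11), we find that $w_3\le w_2$ for $O(\zeta)\le\tau\le0.8$. On this interval, (7) gives $F_3\le0.016$.

For $\tau\ge0.8+O(\zeta)$, we have $u_2>u_1+\delta$. Then $F_2$ is negative whenever the indicator in $F_3$ equals one, so again $F_3\le0.016$. Therefore, throughout every late cycle,
$$w_3\le0.136+O(\zeta).\tag{13}$$

**Step 5: level 4 cannot pass.** The first late cycle starts with $w_4\ge0.15$, by Step 1. We show that a late cycle that starts with $w_4\ge0.15$ also ends with $w_4\ge0.15$.

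During a cycle, $w_4$ moves by at most $p+O(\zeta)$. The claim is therefore clear if the starting value is at least $0.15+2p$. Otherwise, $w_4=0.15+O(p)$ throughout the cycle, and by (13) the indicator in $F_4$ equals one.

By (6) and (11), $F_3(u_4-\xi_4)$ takes the following values, except within $O(p)$ of the endpoints of the intervals.

| $\tau$ | $w_4>w_1$ | $w_4>w_2$ | Value | Integral |
|---|---|---|---|---|
| $(0,\ 0.3)$ | no | yes | $0.096$ | $0.0288$ |
| $(0.3,\ 0.85)$ | no | no | $0.016$ | $0.0088$ |
| $(0.85,\ 0.925)$ | yes | no | $-0.084$ | $-0.0063$ |
| $(0.925,\ 1)$ | yes | yes | $-0.404$ | $-0.0303$ |

The last column sums to $0.001$. The change in $w_4$ over the cycle is thus
$$p(0.001+O(p))-\eta+O(\zeta)=0.0005p+O(p^2)>0.$$
By induction, $w_4\ge0.14$ throughout all late cycles. Together with Step 1, this proves that $\nu>T$, and in particular that $u_4^t>0$ for all $t\le T$.

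**Step 6: the lost revenue.** Let $J(x)$ be the optimal revenue from selling $x$ units to classes $4,\dots,1$. By (2), $v_3(x)=-f_4$ for $x>d+3+3\delta$. For $x\ge d+3.5$, it follows that $v_4(x)\le f_4-f_5-pf_4=-\eta$. By (4), applied to these four classes, $J$ has slope $f_5+v_4\le f_5-\eta$ on this range.

Class 5 always sells out, so
$$R(\bar y^t)\le f_5(6-y_4^t)+J(y_4^t).$$
On the other hand, $R^*\ge f_5(6-x)+J(x)$ for $x=d+3.5$. Hence $\ell_t\ge\eta/2$ whenever $y_4^t>d+4$, which gives $\Delta_T\ge\eta/4$. ∎

### 4.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $L=\lceil\zeta^{-2}\log T\rceil$, $d=1/L$ and $\delta=0$. The sum
$$\sum_{t\le t_0}\epsilon_t=\frac{6\lambda}L\sum_{t\le\lceil L/\zeta\rceil}t^{-\alpha}$$
tends to zero as $L\to\infty$, so Lemma 7 applies for large $T$. We have $4\le6f_5\le R^*\le Ld+6=7$ and $f_1C=6L$, and both inequalities follow.

Finally, multiply the capacity, the demands and the starting vector by $L$. This multiplies all iterates and revenues by $L$, and it makes the capacity and the demands integers. ∎

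*Proof of Theorem 2.* It suffices to obtain each of the three terms separately. In the first two examples, $C=f_1=1$ and $y^1=0$. Each demand has a symmetric triangular density on an interval of length one, so $MC=2$.

For the first term, let all demands lie in $[1,2]$, and let $f_j=(N+1-j)/N$. Every adjustment equals $1/N$. All levels therefore coincide, and they are at most $1/2$ up to season $T=\lceil(N/4\lambda)^2\rceil$. In these seasons, $\ell_t=(1-y_1^t)(1-1/N)\ge1/4$. Hence $\Gamma\ge N/(16\lambda)$.

For the second term, we may now assume $\lambda\ge2$. Let $f_2=1/2$, let $D_1$ lie in $[0,1]$, and let the other demands lie in $[1,2]$. Up to season $T=\lfloor\lambda^2/4\rfloor$, we have $\epsilon_t\ge2$, so $y_1^t$ alternates between $0$ and $1$. Either value earns at most $1/2$. Setting $y_1=1/2$ and all other levels to $1$ earns $2/3$. Hence $\Gamma\ge\sqrt T/6\ge\lambda/24$.

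If $\mu<12/\zeta$ or $\lambda\mu<4/\zeta$, the third term is bounded by a constant and is covered by the first two. Otherwise, use the instance of Section 4.1 with
$$d=1,\qquad\delta=12/\mu,\qquad T=\lfloor(\zeta\lambda\mu/2)^2\rfloor,\qquad L=\max\{\zeta^{-2}\log T,\ 288\lambda^2\zeta^{-3}\}.$$
Give each $\xi_j$ the symmetric triangular density on $[0,\delta]$, so that Assumption 1 holds with $MC=\mu$. We have $\sum_{t\le t_0}\epsilon_t\le12\lambda\sqrt{2/(\zeta L)}\le\zeta$ and $L\epsilon_T=6\lambda/\sqrt T\ge\delta/\zeta$. Lemma 7 gives $\Gamma\ge\eta\sqrt T/(24L)$, which is at least a constant times the third term. ∎

## 5 Analysis of the ARM Algorithm and Proof of Theorem 3

In this section and in Appendix A, we choose units so that $C=f_1=1$. The densities are then bounded by $\mu$. Put $\Lambda=1/\lambda+\lambda\mu\ge2$. Fix a season $k\ge2$, and let
$$n=\lceil k/2\rceil,\qquad\epsilon=\epsilon_n\le\lambda\sqrt{2/k},\qquad S=\sum_{t=n}^k\epsilon_t\in[\lambda\sqrt k/2,\ \lambda\sqrt{2k}].$$

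The idea is that a bias of size $\theta$ can hold a level only where the umbrella has slope of about $\theta$ or less. By Lemma 5, such a level passes on a bias of about $\theta$, with no factor of $\mu$. Errors therefore add across classes.

The next lemma makes this precise for one level. When there is no bias, it gives a one-dimensional last-iterate bound of the kind proved by Shamir and Zhang (2013) and Harvey et al. (2019).

**Lemma 8.** *Let $g:[0,1]\to[-1,1]$ be continuous and nondecreasing. Let $m\ge1$ be an integer, and let $\rho\ge\max\{\epsilon,2^{-m}\}$. Suppose that, for $n\le t\le k$, we have $Y_t\in[0,1]$ and*
$$Y_{t+1}=P_{[0,1]}(Y_t+\epsilon_tH_t),\qquad|H_t|\le1,\qquad H_t\le-g(Y_t)+\theta_t+\chi_t,$$
*where $\theta_t\ge0$ is nonincreasing. Suppose also that*
$$\sum_{t\in I}\epsilon_t(\chi_t-\gamma)\le\rho/\gamma\tag{14}$$
*for every interval $I\subseteq[n,k]$ and every $\gamma>0$. Then there is a nonincreasing sequence $\theta_t'\ge\theta_t$ such that*
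$$\sum_{t=n}^k\epsilon_t(\theta'_t-\theta_t)\le2m\qquad\text{and}\qquad\int_0^{Y_t}(g(x)-\theta'_t)^+dx\le7m\rho\quad(n\le t\le k).$$

*Proof.* Extend $g$ by $g(x)=g(0)+x$ for $x<0$. For a given $\gamma>0$, define a barrier by $Z_n=1$ and
$$Z_{t+1}+\epsilon_t(g(Z_{t+1})-\theta_t-\gamma)^+=Z_t.$$
The left side is continuous and strictly increasing in $Z_{t+1}$, so this equation has a unique solution. The barrier is nonincreasing and moves by at most $\epsilon$ per season. It stays above $-1$, because $g(-1)\le0$. Since $\theta_t$ is nonincreasing, induction shows that $g(Z_{t+1})\ge\theta_t+\gamma$ whenever $Z_{t+1}<1$.

We claim that
$$Y_t\le Z_{t+1}^++3\epsilon+\rho/\gamma.\tag{15}$$
Let $r$ be the last season in $[n,t]$ with $Y_r\le Z_r^+$. If $r=t$, the claim is clear. Otherwise, for $r<s<t$, we have $Y_s>Z_s\ge Z_{s+1}$, $Z_{s+1}<1$ and $Y_{s+1}>0$. Therefore
$$Y_{s+1}-Y_s\le\epsilon_s(-g(Z_{s+1})+\theta_s+\chi_s)=Z_{s+1}-Z_s+\epsilon_s(\chi_s-\gamma).$$
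Summing and using (14) gives $Y_t-Z_t\le Z_r^-+2\epsilon+\rho/\gamma$. Since $Z_r^-\le Z_t^-$, this proves (15).

Let $Z^i$ be the barrier for $\gamma=2^{-i}$, and set
$$\theta'_t=\max\Big\{\theta_t,\ \max_{1\le i\le m}\big(g(Z^i_{t+1})-2^{-i}\big)\Big\}.$$
This sequence is nonincreasing, and $\epsilon_t(\theta'_t-\theta_t)\le\sum_i(Z^i_t-Z^i_{t+1})$. The first conclusion follows by telescoping.

By (15), $g(x)-\theta'_t\le2^{-i}$ for $0<x\le Y_t-3\cdot2^i\rho$. Splitting the integral at these points bounds it by $6\rho+3\rho(m-1)+2^{-m}\le7m\rho$. ∎

We now apply the lemma to each level in turn. The result controls the loss in an individual season.

**Lemma 9.** *Under Assumption 1, for every $k\ge2$, with probability at least $1-1/k$,*
$$\ell_k=O\big(N\Lambda\log^2(2k)/\sqrt k\big).$$

*Proof.* Since $\ell_k\le1$, we may assume $N\Lambda\le\sqrt k$. Then $N\le k$ and $\epsilon\ge1/k$. Take $m=\lceil\log_2k\rceil$, $\rho=m\epsilon$ and $\omega=7m\rho$.

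Let $\chi_j^t$ be $H_j^t$ minus its conditional mean. By the Azuma–Hoeffding inequality,
$$\Big|\sum_{t\in I}\epsilon_t\chi_j^t\Big|\le2\Big(\rho\sum_{t\in I}\epsilon_t\Big)^{1/2}$$
for all $j$ and all intervals $I\subseteq[n,k]$, except with probability $2Nk^2e^{-8m}\le1/k$. On this event, (14) holds for both $\chi_j$ and $-\chi_j$.

We construct nonincreasing sequences $\theta_j^t$ such that the bias at $\bar y^t$ satisfies $\sup b_j\le\theta_j^t$. Start with $\theta_1^t=0$. Given $\theta_j^t$, apply Lemma 8 to $Y_t=y_j^t$ and $g=-v_j$, and call the resulting sequence $\alpha_j^t$.

Since $b_j\ge0$, we may also apply Lemma 8 to $Y_t=1-y_j^t$ and $g(x)=v_j(1-x)$, with threshold zero. Call this second sequence $\beta_j^t$, and set
$$\theta_{j+1}^t=\alpha_j^t+\beta_j^t+2\mu\omega.$$

We have $\bar y_j^t=y_i^t$ for some $i\le j$. For this $i$, $v_j^-\le v_i^-$ by (3), and $\alpha_j^t\ge\alpha_i^t$ by construction. Also $\bar y_j^t\ge y_j^t$. Hence
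$$\int_0^{\bar y_j^t}(v_j^--\alpha_j^t)^+dx\le\omega,\qquad\int_{\bar y_j^t}^1(v_j-\beta_j^t)^+dx\le\omega.\tag{16}$$
Lemma 5 and the density bound now give $\sup b_{j+1}\le\theta_{j+1}^t$, which completes the construction.

By Lemma 8, each class increases $\sum_t\epsilon_t\theta_j^t$ by at most $4m+2\mu\omega S$. Since $\theta_N^t$ is nonincreasing in $t$,
$$\theta_N^k\le N(4m/S+2\mu\omega)=O(N\Lambda m^2/\sqrt k).$$
Finally, Lemma 6 and (16) give
$$\ell_k\le\alpha_{N-1}^k+\sum_{j<N}(\beta_j^k+2\omega)\le2\theta_N^k.\qquad∎$$

*Proof of Theorem 3.* Taking expectations in Lemma 9 and summing over $k\le T$ gives $\Delta_T=O(N\Lambda\log^2(2T)/\sqrt T)$. Appendix A proves that $\Delta_T=O(N^2\Lambda/\sqrt T)$. ∎

## 6 Concluding Remarks

For each fixed $N\ge5$, the constant in the ARM guarantee grows like $MC$ under the original step sizes, and like $\sqrt{MC}$ under the best scaling, up to logarithmic factors. Without a density bound, no rate $O(f_1C\,T^{-a})$ with $a>0$ holds uniformly over instances and starting vectors.

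These are worst-case statements. The trapping instance depends on $T$, and its constants are far from practical sizes, so the example does not rule out convergence on a fixed instance.

Two questions remain open. We do not know whether a density bound is needed for three or four classes. We also do not know whether the joint dependence on $N$ and $\mu$ is closer to $N+\mu$ or to $N\mu$.

## A Proof of the Bound without Logarithms

We keep the notation of Section 5 and assume $k\ge12N$. Let $s=2N/S$ and $a=s+4N\mu\epsilon$. Then $a=O(N\Lambda/\sqrt k)$, and $N/k\le s\epsilon_t\le6N/k$ for $n\le t\le k$. For a random sequence $X$, define
$$\langle X\rangle=\sum_{t=n}^k\pi_tE[X_t],\qquad\pi_t=s\epsilon_t\prod_{t<t'\le k}(1-s\epsilon_{t'}).$$
The weights sum to at most one, and $\prod_{t=n}^k(1-s\epsilon_t)\le e^{-2N}\le4^{-N}$.

**Lemma 10.** *Let $g$ be as in Lemma 8, and let $\theta\ge0$ be a constant. Suppose that $Y_t\in[0,1]$ and $Y_{t+1}=P_{[0,1]}(Y_t+\epsilon_tH_t)$, with $|H_t|\le1$. Suppose that the conditional mean of $H_t$ is at most $-g(Y_t)+\theta+e_t$, where $e_t\ge0$. Put $r=(g-\theta-s)^+$ on $[0,1]$ and $r=0$ on $(-\infty,0)$, and define*
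$$\psi(y)=\mu\int_{y-1/\mu}^yr(x)\,dx,\qquad X_t=(\psi(Y_t)-4N\mu\epsilon)^+.$$
*Then $\langle X\rangle\le2\langle e\rangle+2a4^{-N}$.*

*Proof.* The function $\psi$ is nondecreasing and $\mu$-Lipschitz, with $\psi(0)=0$ and $\psi\le r$. Let $X_t^i=(\psi(Y_t)-2i\mu\epsilon)^+$ for $i\ge0$, and let $X_t^{-1}=\mu\epsilon$. We show that
$$\langle X^i\rangle\le s4^{-N}+\langle e\rangle+\tfrac12\langle X^{i-1}\rangle.\tag{17}$$
Iterating (17) up to $i=2N$ proves the lemma.

Let $z=\max\{y\in[0,1]:\psi(y)\le2i\mu\epsilon\}$. If $z=1$, then $X^i=0$ and (17) is clear. Otherwise $\psi(z)=2i\mu\epsilon$. Define
$$\phi(y)=\min\{\mu(y-z)^+,1\},\qquad\Phi(y)=\int_0^y\phi(x)\,dx.$$
On $[0,1]$ we have $\Phi\le\phi$ and $(\psi-2i\mu\epsilon)^+\le r\phi$. Wherever $\phi>0$, we have $r>0$, and so $g-\theta=r+s$.

Projection onto $[0,1]$ does not increase $\Phi$. Taylor's theorem therefore gives
$$\Phi(Y_{t+1})\le\Phi(Y_t)+\epsilon_t\phi(Y_t)H_t+\tfrac12\mu\epsilon_t^2\,\mathbf 1(Y_t>z-\epsilon).$$
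If $Y_t>z-\epsilon$, then $X_t^{i-1}\ge\mu\epsilon$, because $\psi$ is $\mu$-Lipschitz. Taking expectations,
$$E\Phi(Y_{t+1})\le(1-s\epsilon_t)E\Phi(Y_t)+\epsilon_tE\big[e_t-X_t^i+\tfrac12X_t^{i-1}\big].$$
Unrolling this inequality from $n$ to $k$, and using $0\le\Phi\le1$, gives (17). ∎

Let $\theta_j=2(j-1)a$. Define $\psi_j$ and $X_j$ as in Lemma 10, with $Y_t=y_j^t$, $g=-v_j$ and $\theta=\theta_j$. Define $\tilde\psi_j$ and $\tilde X_j$ in the same way, with $Y_t=1-y_j^t$, $g(x)=v_j(1-x)$ and $\theta=0$. Suppressing the season, set
$$e_1=0,\qquad e_{j+1}=2e_j+X_j+\tilde X_j.$$

We claim that $\sup b_j\le\theta_j+e_j$, which is clear for $j=1$. If $W$ has density at most $\mu$, then $E[r(W)\mathbf 1(W\le y)]\le\psi(y)$, because $r$ is nonnegative and nondecreasing. Choose $i\le j$ with $\bar y_j=y_i$. Lemma 5, with thresholds $\theta_j+s+e_j$ and $s$, together with (3), gives
$$\sup b_{j+1}\le\theta_j+e_j+2s+\psi_i(y_i)+\tilde\psi_j(1-y_j)\le\theta_{j+1}+e_j+X_i+\tilde X_j.$$
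Since $X_i\le e_j$ for $i<j$, the claim follows by induction.

Lemma 10 thus applies to $X_j$ with $e=e_j$. Since $b_j\ge0$, it also applies to $\tilde X_j$ with $e=0$. We obtain $\langle e_{j+1}\rangle\le4\langle e_j\rangle+4a4^{-N}$, and hence $\langle e_N\rangle\le a$.

Since $\mu\ge1$ and $r$ is nondecreasing, $\int_0^yr\le\psi(y)$ on $[0,1]$. When Lemma 6 is applied to $\bar y$, the first integral for class $i$ vanishes unless $\bar y_i=y_i$. Therefore
$$\ell\le\theta_{N-1}+s+\sum_{i<N}\big(\psi_i(y_i)+s+\tilde\psi_i(1-y_i)\big)\le4Na+e_N,$$
and so $\langle\ell\rangle\le5Na$.

For $k(1-\frac1{12N})<t\le k$, we have $\pi_t\ge N/(2k)$. The total expected loss in these seasons is thus at most $10ka=O(N\Lambda\sqrt k)$.

Apply this bound with $k_0=T$ and $k_{l+1}=\lfloor k_l(1-\frac1{12N})\rfloor$, for as long as $k_l\ge12N$. We have $\sum_l\sqrt{k_l}\le24N\sqrt T$, and the remaining seasons lose at most $12N$ in total. Hence $T\Delta_T=O(N^2\Lambda\sqrt T)$. ∎
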